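# The Undecidability of Feedback Stackelberg Equilibria in Constrained Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for constrained feedback Stackelberg games are built on the linear quadratic (LQ) case, where equilibrium policies are expected to be piecewise affine and certifiable by optimality conditions. We show that this base case has no complete exact algorithm. Our games are deterministic and have rational data, convex costs that are strictly convex in the controls, and coupled linear constraints that always leave a nonempty compact set of controls. The existence of an exact pure *local* feedback Stackelberg equilibrium is undecidable for five players and two stages. For global equilibria, it is also undecidable for two players and three stages. Both problems are computably equivalent to the existential second-order theory of the unit interval. In particular, one such game has an equilibrium if and only if the continuum hypothesis holds, and another has equilibria but none with Borel policies. In contrast, the equilibria with continuous policies are finite in number and can all be computed.

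## 1 Introduction

Stackelberg games model agents who act in a prescribed order, each anticipating those who act later [2]. In a *feedback Stackelberg equilibrium* (FSE), each decision is a function of the current state and of the controls already chosen in the current stage. It must be optimal wherever it is taken. A *local* FSE only requires each decision to be a local minimizer.

Li, Sojoudi, Tomlin and Fridovich-Keil [13] developed a computational theory of local FSE under coupled constraints. They derive Karush–Kuhn–Tucker (KKT) conditions and a second-order sufficient condition. Their interior point method for LQ games, which they extend to nonlinear games, includes a test for declaring failure. They note that existence criteria are hard to obtain, and that their necessary and sufficient conditions do not meet. They motivate their first-order policy approximation by the piecewise linearity of exact LQ policies.

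How far can this theory be completed? One might hope for an existence test, for optimality conditions that are both necessary and sufficient, and for a solver that reports failure only when there is no equilibrium. We show that all three are impossible in LQ games, whatever running time is allowed.

We prove three groups of results.

1. From any existential second-order sentence about linear inequalities on $[0,1]$, we construct a five-player, two-stage convex LQ game. It has an FSE if the sentence is true, and no local FSE otherwise. For global FSE, two players and three stages suffice. A converse reduction shows that these lower bounds are exact.
2. Existence is therefore undecidable, even for piecewise affine policies. With one more stage, so is the verification of a given trajectory, even if optimality is only demanded near it. Equilibria can be forced to be non-Borel, and their existence can be independent of the axioms of set theory.
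3. All local FSE with continuous policies can be listed by an algorithm. The obstruction is thus due to discontinuous policies.

The lower bounds concern exact pure equilibria, with the state and control dimensions part of the input. They do not conflict with convergence results that assume differentiable policies. They show that some such restriction is unavoidable.

## 2 Related Works

The approach of [13] extends that of Laine et al. [12] for feedback Nash equilibria. Later work treats mixed hierarchies [11] and constrained Stackelberg–Nash games [14]. With a single player, the optimal policy is continuous and piecewise affine [3].

The closest lower bounds concern multilevel programming. Jeroslow [10] showed that $k$-level linear programming is $\Sigma^p_{k-1}$-hard. Sugishita and Carvalho [18] showed that deciding whether an optimal solution exists is $\Delta^p_k$-complete for $k\ge3$. There each player sees all earlier decisions, and the problems are decidable. Undecidability is known for equilibrium problems in stochastic games of infinite duration [21]. Nonmeasurable equilibria are known under incomplete information [17], and the continuum hypothesis has appeared in learning theory [4]. Our games have a fixed horizon and no chance, private information or simultaneous moves.

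In this setting, history-dependent subgame-perfect equilibria always exist [6, 7]. It is also classical that a later player's tie-breaking can leave an earlier player without a minimizer [15], and that this can prevent Markov equilibria from existing [8]. We start from that phenomenon and show that it can enforce arbitrary logical constraints, even under local optimality. We also borrow the idea that one function, consulted from many contexts, acts as a second-order quantifier. It underlies Henkin quantifiers [9] and multi-prover proofs [1].

## 3 Constrained Feedback Stackelberg Games

There are $N$ players and stages $t=0,\dots,T$. At stage $t$ the state is $x_t\in X_t$, and the players choose $u_t^1,\dots,u_t^N$ in this order. We call $h=(x_t,u_t^{1:i-1})$ the *situation* of player $i$, who must choose $u_t^i\in U_t^i(h)$. A situation is *feasible* if its state and controls lie in their sets. Player $i$ pays $\ell_t^i(x_t,u_t)$, and $x_{t+1}=f_t(x_t,u_t)$ for $t<T$. Terminal costs are absorbed into the last stage.

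**Assumption 3.1 (Convex LQ game).** All data are rational.

- Each $X_t$ is a compact polytope. Each $f_t$ is affine and maps feasible choices into $X_{t+1}$.
- Each $U_t^i(h)$ is given by finitely many weak affine inequalities in $(h,u_t^i)$. It is nonempty and bounded at every feasible $h$.
- Each $\ell_t^i$ is quadratic, convex in $(x_t,u_t)$, and strictly convex in the joint control $u_t$.

These are constrained LQ games in the sense of [13, §5], with all constraints shared. Dimensions may vary with $t$, since they can be padded with zeros. A player who "has no control" at a stage has a control constrained to be $0$. In every game we construct,
$$\ell_t^i(x_t,u_t)=\|u_t-A_t^ix_t-a_t^i\|^2, \tag{3.1}$$
so each player simply wants the joint control to be near a target.

### 3.1 Local Feedback Stackelberg Equilibria

A policy $\pi_t^i$ assigns an element of $U_t^i(h)$ to every feasible situation $h$. Let $Z_t^i(h,u)$ be the cost of player $i$ from stage $t$ onward when it chooses $u$ at $h$ and all later moves follow the policies.

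**Definition 3.2 ([2], [13, §3.1]).** A policy profile is a *local FSE* if $\pi_t^i(h)$ is a local minimizer of $Z_t^i(h,\cdot)$ on $U_t^i(h)$ for all $t$, $i$ and feasible $h$. It is an *FSE* if all these minimizers are global.

A set is *semilinear* if it is a Boolean combination of rational linear inequalities, and a map is semilinear if its graph is. A map is *piecewise affine* if it is affine on each of finitely many semialgebraic sets that cover its domain.

**Remark 3.3 (Existence).** Harris [6] proved that deterministic perfect-information games with continuous payoffs and continuous, nonempty, compact action correspondences have pure subgame-perfect equilibria. When $T=0$, the situation is the whole history, so an FSE exists. Nonexistence therefore needs at least two stages. For any $T$ and $\epsilon>0$, backward induction gives policies that are $\epsilon$-optimal at every situation, because costs are bounded.

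**Proposition 3.4 (Continuous equilibria).** *Under Assumption 3.1, a game has finitely many local FSE with continuous policies. They are semilinear, and an algorithm lists them and decides which of them are FSE.*

Proofs of the numbered results are collected in Appendix A.

## 4 Limits of Necessary and Sufficient Conditions

A *specification* $\Theta$ is a first-order sentence whose variables range over $[0,1]$. Its atomic formulas are rational linear inequalities and unknown relation symbols applied to variables. A *model* is a choice of relations on $[0,1]$ that makes $\Theta$ true, and $\Theta$ is *satisfiable* if it has one. Satisfiability is thus the existential second-order theory of the unit interval. Unknown functions are available through their graphs.

**Theorem 4.1 (Five players, two stages).** *From a specification $\Theta$ one can compute a convex LQ game $G_5(\Theta)$ with $N=5$ and $T=1$ for which the following are equivalent:*

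1. *$\Theta$ is satisfiable.*
2. *$G_5(\Theta)$ has an FSE.*
3. *$G_5(\Theta)$ has a local FSE.*

*If $\Theta$ has a semilinear model, the game has a piecewise affine FSE. If the game has a local FSE with Borel policies, $\Theta$ has a Borel model.*

**Theorem 4.2 (Two players, three stages).** *From $\Theta$ one can compute a convex LQ game $G_2(\Theta)$ with $N=2$ and $T=2$ that has an FSE if and only if $\Theta$ is satisfiable. A semilinear model yields a piecewise affine FSE, and an FSE with Borel policies yields a Borel model.*

These lower bounds are matched for every number of players and stages.

**Proposition 4.3.** *From a convex LQ game one can compute a specification that is satisfiable exactly when the game has a local FSE. The same holds for FSE.*

**Corollary 4.4 (Existence).** *Consider either local FSE of five-player, two-stage convex LQ games, or FSE of two-player, three-stage ones.*

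1. *Neither the set of games that have an equilibrium nor its complement is recursively enumerable.*
2. *No algorithm distinguishes games that have a piecewise affine FSE from games that have no equilibrium.*
3. *Among games that have a piecewise affine FSE, no computable function of the game bounds the number and degrees of the polynomials needed to describe one.*

The obstruction can also be placed arbitrarily close to a given trajectory. Call a situation *reachable* if some feasible controls lead to it from $X_0$.

**Corollary 4.5 (Verification).** *From $\Theta$ one can compute a five-player, three-stage convex LQ game with $X_0=\{0\}$ and the following properties.*

1. *If $\Theta$ is satisfiable, the zero trajectory is generated by an FSE.*
2. *Otherwise, for every $\epsilon>0$, no policy profile is locally optimal at all reachable situations of norm less than $\epsilon$.*

*The same holds for two players and four stages, with "optimal" in place of "locally optimal".*

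**Remark 4.6.** Suppose an optimality condition asks for finitely many real multipliers or policy derivatives that satisfy a computably generated semialgebraic system. Their number need not be bounded in advance. By Tarski's theorem [19], the games whose zero trajectory satisfies such a condition form a recursively enumerable set. The satisfiable specifications do not (Appendix A.5). By Corollary 4.5, no such condition is both necessary and sufficient for local FSE trajectories.

## 5 Five-Player Games with Two Stages

At the second stage, one player will face ties, and its way of resolving them will encode the unknown relations. The state forgets how it was reached, so one resolution must serve many histories. Three earlier players have stakes in the outcome that sum to zero. Any jump of these stakes favors one of them, and we show that this is incompatible with all three always having local minimizers.

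### 5.1 A Normal Form for Specifications

Write $z^+=\max(z,0)$. A map is *polyhedral* if its coordinates are built from rational affine functions by maxima, minima and rational linear combinations. An example is $\operatorname{clip}(z,\theta)=\max(-\theta,\min(z,\theta))$, applied coordinatewise.

A *clause system* has unknown functions $P_1,\dots,P_k:[0,1]^d\to\{-1,1\}$, where $1$ means true, and finitely many clauses. A clause consists of a nonzero $w\in\{-1,0,1\}^k$ and polyhedral maps $g_j:[0,1]^\nu\to[0,1]^d$. It asserts:
$$\text{for every }p\in[0,1]^\nu\text{ there is }j\text{ with }P_j(g_j(p))=w_j. \tag{5.1}$$
We take $\nu\ge dk$.

The system also designates a set $H$ of *threshold* indices. For $j\in H$, the clauses must imply that each section $\{r:P_j(y,r)=1\}$, $y\in[0,1]^{d-1}$, is an interval containing $1$. A *solution* satisfies all the clauses and makes all these sections closed.

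**Lemma 5.1.** *From $\Theta$ one can compute a clause system that has a solution exactly when $\Theta$ is satisfiable. Semilinear models give semilinear solutions, and Borel solutions give Borel models.*

### 5.2 Two Building Blocks

**Evaluation.** Let $\Phi$ be a polyhedral map of a player's situation. One can compute a decomposition $\Phi=\Phi_1-\Phi_2$ in which every coordinate of $\Phi_1$ and $\Phi_2$ is a maximum of affine functions. This follows by induction from
$$\max(f_1-f_2,\,g_1-g_2)=\max(f_1+g_2,\,g_1+f_2)-(f_2+g_2).$$
After adding a constant to both parts, $0\le\Phi_1,\Phi_2\le B$ on feasible situations, for a rational $B\ge1$.

A player *evaluates* $\Phi$ by choosing $\omega=(\omega_1,\omega_2)$ subject to
$$\Phi_1(h)\le\omega_1\le B,\qquad \Phi_2(h)\le\omega_2\le B.$$
These are finitely many linear inequalities. Suppose the player pays $\|\omega+M\mathbf 1\|^2$ plus a function that is $K$-Lipschitz in $\omega$, with $K<2M$. All Lipschitz constants refer to the $\ell_1$ norm. The cost then increases strictly in every coordinate. Its only local minimizer is the lower bound, where $\omega_1-\omega_2=\Phi(h)$.

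**Switch.** The state contains a *bias* $a\in[-B,B]$. A *chooser* picks $u\in[-B-2,B+2]$, and a *responder* then picks $v\in[|u|,B+2]$. The chooser pays $(u-2a)^2+(v-2)^2$. Every other player, including the responder, has a *stake* $c$, affine in the state, and pays $(u-2a+c)^2+v^2$.

**Lemma 5.2.** *In a switch at the last stage, the responder's only local minimizer is $v=|u|$. The chooser's local minimizers are the points $u=a+\sigma$ with $\sigma\in\{-1,1\}$ and $\sigma a>-1$. Such a point has sign $\sigma$, and it is a global minimizer exactly when $\sigma a\ge0$. There the chooser pays $2(1-\sigma a)^2$, and a player with stake $c$ pays*
$$2+2a^2+c^2-2ca+2c\sigma. \tag{5.2}$$

In particular, a player with zero stake pays the same at all local minimizers.

### 5.3 Constructing the Game

Fix a clause system for $\Theta$. We call players 2, 3 and 4 *testers*.

**Stage 1.** The state is $x_1=(y,w,\lambda,a)$, with $y=(y_1,\dots,y_k)\in(\mathbb R^d)^k$, $w,a\in\mathbb R^k$ and $\lambda\in\mathbb R$. Player 1 is the chooser and player 5 the responder in $k$ parallel switches with biases $a_j$. The testers have no control. With $b=(2,4,\dots,2^k)$, the vectors of stakes are
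$$c^2=w,\qquad c^3=\lambda b,\qquad c^4=-w-\lambda b,\qquad c^5=0.$$
A locally optimal policy of player 1 is described by a sign pattern $\sigma(x_1)\in\{-1,1\}^k$. Put $S^i(x_1)=c^i\cdot\sigma(x_1)$, so that $S^2+S^3+S^4=0$.

**Test curves.** Let $D(y,w)$ be the list of states
$$(y,0,0,0),\quad (y,0,1,0),\quad (y,w,1,0),\quad (y,w,0,0),$$
and let $\bar D(y,w)$ be its reverse. Write $e_j$ for the $j$-th unit vector. For $p\in[0,1]^\nu$ and $r\in[0,1]$, concatenate the following lists.

- *Independence tests.* For each $j$, take $D(y,e_j)$ and then $\bar D(y^{(j)},e_j)$. Here $y=p_{1:dk}$, and $y^{(j)}$ is $y$ with every block except the $j$-th set to zero.
- *Clause tests.* For each clause $(w,g)$, fix $j_0$ with $w_{j_0}\ne0$. Take $D(g(p),w)$, then the state $(g(p),w,0,w_{j_0}e_{j_0})$, and then $\bar D(g(p),w)$.
- *Threshold tests.* For each $j\in H$, take $D(y,-e_j)$ and then $\bar D(y,-e_j)$. Here $y_j=(p_{1:d-1},r)$, and the other blocks are zero.

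Call the resulting states $\xi_0,\dots,\xi_L$. Consecutive states differ by at most $1$ in each coordinate. Hence the polyhedral map
$$\gamma(p,r,s)=\xi_0+\sum_{l=0}^{L-1}\operatorname{clip}\big(\xi_{l+1}-\xi_l,\,(s-l)^+\big),\qquad s\in\mathbb R,$$
passes through $\xi_l$ at $s=l$. Coordinates on which $\xi_l$ and $\xi_{l+1}$ agree stay fixed for $s\in[l,l+1]$.

**Stage 0.** The state consists of $p\in[0,1]^\nu$, $r_0\in[0,1]$, $s_0\in[0,L]$, and seven bounds in $[0,1]$, namely $\bar\alpha_0$ and $\bar\alpha_i,\bar\beta_i$ for $i=2,3,4$. Player 1 has no control. Tester $i$ picks $\alpha_i\in[0,\bar\alpha_i]$ and $\beta_i\in[0,\bar\beta_i]$. Player 2 also picks $\alpha_0\in[0,\bar\alpha_0]$. Player 5 then evaluates $\gamma(p,r,s)$ at
$$r=\min(r_0+\alpha_0,1),\qquad s=s_0+\sum_{i=2}^4(\alpha_i-\beta_i).$$
The next state is $x_1=\omega_1-\omega_2$, and $X_1$ is the cube with sides $[-B,B]$. Player $i$ pays $\|u_0^i+M\mathbf 1\|^2+\sum_{j\ne i}\|u_0^j\|^2$.

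**Choice of $M$.** Suppose the stage-1 policies are locally optimal. By (5.2), player 5 pays $2k+2\|a\|^2$ at stage 1, whatever $\sigma$ is. For large $M$, its unique local minimizer at stage 0 therefore gives $x_1=\gamma(p,r,s)$. The total cost of tester $i$ is then
$$\|u_0^i+M\mathbf 1\|^2+R^i(x_0,u_0^{2:4})+2S^i(\gamma(p,r,s)), \tag{5.3}$$
where $R^i$ is a polynomial in polyhedral maps that depends on neither $M$ nor $\sigma$.

Compute a common Lipschitz constant $K$ for player 5's stage-1 cost as a function of $\omega$, for each $R^i$, and for all the functions
$$s\mapsto 2c^i(\gamma(p,r,s))\cdot\tau,\qquad\tau\in\{-1,1\}^k.$$
Set $M=K+1$. This defines $G_5(\Theta)$.

The central property of this game is the following. It assumes no regularity of the policies.

**Lemma 5.3.** *In every local FSE of $G_5(\Theta)$, the function $s\mapsto S^i(\gamma(p,r,s))$ is continuous for all $p$, $r$ and $i\in\{2,3,4\}$.*

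## 6 From Five Players to Two

For global equilibria, the follower's response can reveal how a later tie is broken. We offer the leader a reward that can be approached but not attained, together with a larger reward for finding a true literal.

The *rules* are the clauses and, for each $j\in H$, the single literal $P_j(p_{1:d-1},r)=1$. Number the rules $1,\dots,n$ and their literal occurrences $1,\dots,L$. Literal $m$ belongs to rule $l(m)$ and reads $P_{j(m)}(g_m(p,r))=w_m$, with $w_m=\pm1$. Only threshold literals depend on $r$.

Put $\eta_0=0$ and $\eta_m=(j(m),g_m(p,r))\in\mathbb R^{1+d}$. For $q\in[-1,3L+1]$ and $\kappa\in[1,n]$, define
$$\eta=\sum_{m=0}^{L-1}\operatorname{clip}\big(\eta_{m+1}-\eta_m,\;k(q-3m-1)^+\big),\qquad o=\min\big(q,(1-q)^+\big),$$
$$b_m=\min\big(6(1-|\kappa-l(m)|)^+,\;3(1-|q-3m|)^+\big).$$
Thus $\eta=\eta_m$ on $I_m=[3m-1,3m+1]$. For $z\in[0,1]$, let $\zeta_m=1-z$ if $w_m=1$ and $\zeta_m=z$ otherwise. Set
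$$\Psi=r-\min\big((1-|q|)^+,z\big)-\sum_{m=1}^L\min(b_m,3\zeta_m).$$

The game $G_2(\Theta)$ is played as follows.

- **Stage 0.** The state is $(p,\kappa)$. The leader picks $(q,r)\in[-1,3L+1]\times[0,1]$, and the follower picks $z\in[0,1]$. Both pay $\|u_0\|^2$, and $x_1=(p,\kappa,q,r,z)$.
- **Stage 1.** The leader evaluates $(\eta,o-z)$ with a control $\omega$, and the follower evaluates $\Psi$ with a control $\psi$. The leader pays $\|\omega+M_1\mathbf 1\|^2+(\psi_1+M)^2+(\psi_2-M)^2$. The follower pays $\|\omega\|^2+\|\psi\|^2$. The next state is $x_2=\omega_1-\omega_2$, written $(\eta,a)$.
- **Stage 2.** There is one switch, with bias $a$. The leader is the chooser, and the follower is the responder with stake $-M$.

Under optimal play at stage 2, the leader pays $2(1-|a|)^2$ there, however ties are broken. Take $M_1$ larger than the Lipschitz constant of this function on $[-B,B]$. The leader then sets $\omega$ to its lower bound. The follower does the same with $\psi$, which is nonnegative and has no later effect.

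Up to constants, the total costs are therefore
$$J^1=R^1(x_1)+2M\Psi(x_1),\qquad J^2=R^2(x_1)+2M(o-z)-2M\sigma(\eta,o-z), \tag{6.1}$$
where $R^1$ and $R^2$ depend on neither $M$ nor $\sigma$. Compute a bound $K$ on their Lipschitz constants and on their oscillations $\max R^i-\min R^i$. Set $M=2K+1$.

## 7 Examples

**A game with only non-Borel equilibria.** Let $\Theta$ require, for all $x\in(0,1]$, that $P(x)=P(x/2)$ and $P(x)=-P(x/3)$. To obtain a model, choose a representative $x_*$ of each coset of the group $\{2^m3^n\}$ in $(0,\infty)$, and put $P(2^m3^nx_*)=(-1)^n$.

Suppose some model is Borel. Then $f(t)=P(e^{-t})$ extends to a measurable function on $\mathbb R$ with period $\log2$ and $f(t+\log3)=-f(t)$. Its Fourier coefficients satisfy
$$\hat f(n)\big(1+e^{2\pi in\log3/\log2}\big)=0.$$
Since $\log3/\log2$ is irrational, they all vanish, which contradicts $|f|=1$.

Thus $G_5(\Theta)$ and $G_2(\Theta)$ both have an FSE. The first has no Borel local FSE, and the second has no Borel FSE. In particular, exact equilibrium policies of a convex LQ game cannot always be chosen piecewise affine.

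**A game equivalent to the continuum hypothesis (CH).** We use a characterization due to Sierpiński [16]. Let $\Theta$ have an unknown set $E\subseteq[0,1]$ and an unknown function $F:[0,1]^2\to[0,1]$. It requires that every point of $E$ is isolated, which makes $E$ countable, and that
$$\forall x,y\ \ \exists n\in E:\quad F(x,n)=y\ \text{ or }\ F(y,n)=x.$$

Under CH, well-order $[0,1]$ with countable initial segments. Let $F(x,\cdot)$ map $E=\{1,\frac12,\frac13,\dots\}$ onto the segment that ends at $x$. This is a model.

Conversely, suppose there is a model and CH fails. Take $X\subset[0,1]$ of size $\aleph_1$, and a point $y$ outside $F(X\times E)$. Then $X\subseteq F(y,E)$, a countable set, which is a contradiction.

So each of $G_5(\Theta)$ and $G_2(\Theta)$ has an FSE exactly when CH holds. If ZFC is consistent, it does not decide whether these two games with rational data have an equilibrium.

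## 8 Conclusions

Equilibrium existence in constrained convex LQ Stackelberg games is exactly as hard as the existential second-order theory of the unit interval. For local FSE this holds with five players and two stages, the shortest horizon at which existence can fail. A complete solver must therefore change the problem, for example by requiring continuous policies, allowing history dependence, or accepting $\epsilon$-optimal decisions.

Our instances use exact ties and exact indifference, and we make no claim about generic data. We leave open the case of local FSE with two to four players, and that of global FSE with two players and two stages.

## Appendix A. Supplementary Results

We use three standard facts [19, 5]. First-order statements about the ordered field of reals are decidable and define semialgebraic sets. A semilinear map is affine on each member of a finite partition into relatively open rational polyhedra. A semilinear relation has a semilinear selection.

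### A.1 Continuous equilibria

**Lemma A.1.** *Suppose all policies used after the move of player $i$ at stage $t$ are semilinear. From them one can compute rational affine maps $\varphi_1,\dots,\varphi_m$ such that, at each feasible $h$, every local minimizer of $Z_t^i(h,\cdot)$ is one of the points $\varphi_l(h)$.*

*Proof.* Partition the feasible pairs $(h,u)$ into finitely many relatively open rational polyhedra $C$ on which all later controls and states are affine. On $C$, the function $Z_t^i$ agrees with a rational quadratic $Q_C(h,u)$. This quadratic is strictly convex in $u$, because the current cost is strictly convex in the joint control and later costs are convex.

The section of $C$ at $h$ is open in the section of the affine hull of $C$. A local minimizer $u$ with $(h,u)\in C$ is therefore the unique minimizer of $Q_C(h,\cdot)$ on the latter section. That minimizer is a rational affine function of $h$. ∎

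*Proof of Proposition 3.4.* We use backward induction over the moves. Fix one of the finitely many semilinear choices of later policies, and apply Lemma A.1. Partition the feasible situations according to the signs of all coordinates of all differences $\varphi_l-\varphi_{l'}$.

Each cell is convex, and on it any two of the maps agree everywhere or nowhere. For a continuous locally optimal policy $\pi$, the relatively closed sets $\{\pi=\varphi_l\}$ cover the cell and are pairwise equal or disjoint. By connectedness, $\pi$ equals a single $\varphi_l$ on the cell.

This leaves finitely many semilinear candidates. For each of them, continuity, feasibility, and local or global optimality are first-order statements, and so are decidable. ∎

### A.2 The normal form and the switch

*Proof of Lemma 5.1.* Introduce a symbol $\mathrm{Pos}$ with the clauses
$$\neg\mathrm{Pos}(0),\qquad \mathrm{Pos}\big((1+x)/2\big),\qquad \mathrm{Pos}(x)\leftrightarrow\mathrm{Pos}(x/2).$$
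They hold for all $x\in[0,1]$ exactly when $\mathrm{Pos}$ is the set $(0,1]$. Replace each atom $\ell(x)>0$ by $\mathrm{Pos}(\min(1,\ell(x)^+))$, and treat weak inequalities by negation. Write the resulting sentence as $Q_1x_1\cdots Q_mx_m\,\phi$, with $\phi$ quantifier-free.

For each existential index $i$, introduce threshold symbols $E_i$ and $E_i'$. Give all symbols a common arity $d$ by filling unused leading arguments with zeros. For each threshold symbol $E$, add the clauses
$$E(y,1),\qquad E(y,r)\to E(y,\max(r,r')),$$
for all $y\in[0,1]^{d-1}$ and $r,r'\in[0,1]$. They make each section an interval containing $1$.

Abbreviate $A_i=E_i(x_{1:i-1},x_i)$ and $A_i'=E_i'(x_{1:i-1},1-x_i)$. For all $x\in[0,1]^m$, require $A_i\vee A_i'$ for each existential $i$, and
$$\bigwedge_{i\text{ existential}}(A_i\wedge A_i')\ \to\ \phi. \tag{A.1}$$
Convert these requirements to conjunctive normal form. If a symbol occurs repeatedly in a clause, replace the repetitions by fresh copies. Tie each copy to the original by two clauses expressing pointwise equality. Every clause now has the form (5.1), where we put $g_j=0$ if $w_j=0$.

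Given a model, choose Skolem functions $f_i(x_{1:i-1})$ for the existential variables. Let the sections of $E_i$ and $E_i'$ be $[f_i,1]$ and $[1-f_i,1]$. Then $A_i\vee A_i'$ always holds, and $A_i\wedge A_i'$ means $x_i=f_i$. This is a solution. If the model is semilinear, the $f_i$ can be chosen semilinear.

Given a solution, write the two sections as $[\theta_i,1]$ and $[\theta_i',1]$, where $\theta_i$ and $\theta_i'$ depend on $x_{1:i-1}$. The clause $A_i\vee A_i'$ forces $\theta_i\le1-\theta_i'$. So $x_i=\theta_i$ satisfies $A_i\wedge A_i'$. By (A.1), the $\theta_i$ are Skolem functions, and the original relations form a model. These relations are sections of the $P_j$, so they are Borel if the solution is. ∎

*Proof of Lemma 5.2.* The responder's cost increases strictly in $v\ge0$, so $v=|u|$. The chooser then pays
$$2u^2-4au-4|u|+4a^2+4.$$
At $u=0$, its two directional derivatives sum to $-8$, so $0$ is not a local minimizer. Neither endpoint is one, since $B+2>|a|+1$.

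On the half-line $\sigma u>0$, the cost is a strictly convex quadratic with stationary point $a+\sigma$. This point lies on the half-line exactly when $\sigma a>-1$. Substituting $u=a+\sigma$ and $v=1+\sigma a$ gives the stated costs. Comparing $2(1-\sigma a)^2$ for the two signs identifies the global minimizers. ∎

### A.3 Five players

*Proof of Lemma 5.3.* Fix $p$ and $r$. Regard $\sigma$, the stakes and $S=(S^2,S^3,S^4)$ as functions of $s$. For a pattern $\tau$, put $F_\tau(s)=(c^i(s)\cdot\tau)_{i=2}^4$. Each $F_\tau$ is continuous with coordinate sum zero, and $S(s)=F_{\sigma(s)}(s)$.

For $\varepsilon=\pm1$, let $\Lambda(s,\varepsilon)$ be the nonempty set of patterns that equal $\sigma(s+\varepsilon\theta)$ for arbitrarily small $\theta>0$. Call $(s,\varepsilon)$ a *jump* if $F_\tau(s)\ne S(s)$ for some $\tau\in\Lambda(s,\varepsilon)$. There are finitely many patterns, so $S$ is continuous if it has no jump.

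Suppose there is a jump, and choose one, $(s_0,\varepsilon)$, with $|\Lambda(s_0,\varepsilon)|$ minimal. The curve is constant for $s\le0$ and for $s\ge L$. So we can choose $\bar\theta\in(0,1]$ such that
$$s_0+\varepsilon\theta\in[0,L]\quad\text{and}\quad\sigma(s_0+\varepsilon\theta)\in\Lambda(s_0,\varepsilon)\qquad\text{for all }0<\theta\le\bar\theta.$$
Since coordinates sum to zero, there are a tester $i$ and a pattern $\tau\in\Lambda(s_0,\varepsilon)$ with $F_\tau^i(s_0)<S^i(s_0)$.

Consider the initial state with parameters $(p,r,s_0)$ and a single nonzero bound: $\bar\alpha_i=\bar\theta$ if $\varepsilon=1$, and $\bar\beta_i=\bar\theta$ otherwise. The other testers are constrained to play zero. By (5.3), tester $i$ picks a local minimizer $\theta_1\in[0,\bar\theta]$ of
$$J(\theta)=(\theta+M)^2+R(\theta)+2S^i(s_0+\varepsilon\theta),$$
where $R$ is $K$-Lipschitz. By the choice of $i$, we have $\liminf_{\theta\downarrow0}J(\theta)<J(0)$. Hence $\theta_1>0$.

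Put $s_1=s_0+\varepsilon\theta_1$, and let $\tau'\in\Lambda(s_1,-\varepsilon)$. Along a sequence $\theta\uparrow\theta_1$ on which the pattern is $\tau'$, local optimality gives
$$0\le J(\theta)-J(\theta_1)\le-2(M-K)(\theta_1-\theta)+2\big(F^i_{\tau'}(s_1)-S^i(s_1)\big).$$
Thus $F^i_{\tau'}(s_1)>S^i(s_1)$ for every such $\tau'$. It follows that $(s_1,-\varepsilon)$ is a jump and that $\sigma(s_1)\notin\Lambda(s_1,-\varepsilon)$.

By the choice of $\bar\theta$, the set $\Lambda(s_0,\varepsilon)$ contains both $\sigma(s_1)$ and all of $\Lambda(s_1,-\varepsilon)$. So $|\Lambda(s_1,-\varepsilon)|<|\Lambda(s_0,\varepsilon)|$, contradicting minimality. ∎

*Proof of Theorem 4.1.* Every FSE is a local FSE, so (2) implies (3).

**(3) implies (1).** Take a local FSE and put $\hat\sigma(y)=\sigma(y,0,1,0)$. Consider a list $D(y,w)$ or $\bar D(y,w)$ on a test curve. Between $(y,0,1,0)$ and $(y,w,0,0)$, excluding the latter state, we have $\lambda>0$. There $b\cdot\sigma=S^3/\lambda$ is continuous by Lemma 5.3. It takes finitely many values, so it is constant.

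The map $\tau\mapsto b\cdot\tau$ is injective on patterns, so $\sigma=\hat\sigma(y)$ on this stretch. Continuity of $S^2$ at the excluded endpoint gives
$$S^2(y,w,0,0)=w\cdot\hat\sigma(y). \tag{A.2}$$

*Independence.* On the middle segment of the $j$-th independence test, $S^2=\sigma_j$ is continuous and hence constant. By (A.2), $\hat\sigma_j(y)=\hat\sigma_j(y^{(j)})$ for all $y\in[0,1]^{dk}$. We can therefore write $\hat\sigma_j(y)=P_j(y_j)$.

*Clauses.* While the bias moves in a clause test, $S^2=w\cdot\sigma$ is continuous and integer-valued, and hence constant. At $a=w_{j_0}e_{j_0}$, Lemma 5.2 forces $\sigma_{j_0}=w_{j_0}$, so that $w\cdot\sigma>-\|w\|_1$. By (A.2),
$$\sum_jw_jP_j(g_j(p))>-\|w\|_1,$$
which is (5.1).

*Thresholds.* Since the clauses hold, a threshold section that is not closed has the form $\{r:P_j(p_{1:d-1},r)=1\}=(\theta,1]$ with $0\le\theta<1$. Take $r_0=\theta$ and $\bar\alpha_0=1-\theta$, and set the other bounds to zero. Let $s_0$ be the position of the state $(y,-e_j,0,0)$ in the $j$-th threshold test. By (5.3) and (A.2), player 2 pays
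$$(\alpha_0+M)^2+R(\alpha_0)-2P_j(p_{1:d-1},\theta+\alpha_0),$$
where $R$ is $K$-Lipschitz. This function increases strictly on $(0,1-\theta]$, and its value at $0$ exceeds its right limit by $4$. It has no local minimizer, a contradiction.

So the $P_j$ form a solution. They are signs of player 1's controls, and are Borel if that policy is. Lemma 5.1 gives the required model.

**(1) implies (2).** Take a solution, extend each $P_j$ by $1$ outside the unit cube, and put $P(y)=(P_j(y_j))_j$. Define $\sigma$ as follows.

- If $a=0$, let $\sigma=P(y)$.
- If $a\ne0$, consider the patterns with $\sigma_ja_j\ge0$ for all $j$. Choose the lexicographically first one with $w\cdot\sigma=w\cdot P(y)$. If there is none, choose the first one.

By Lemma 5.2, this gives globally optimal play at stage 1. At stage 0, player 5 sets $\omega$ to its lower bound, which is globally optimal.

We claim that $S^i=c^i\cdot P(y)$ on every test curve. This is clear where $a=0$. A nonzero bias occurs only in a clause test, where $\lambda=0$ and $a$ is a positive multiple of $w_{j_0}e_{j_0}$. Since the clause holds, $P(y)$ agrees with $w$ in at least one position. Some pattern therefore agrees with $w$ in equally many positions, including $j_0$. This pattern is admissible and has inner product $w\cdot P(y)$ with $w$, which proves the claim.

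On any segment where $y$ moves, $\lambda=0$, and either $w=0$, or $w=e_j$ and $y_j$ is fixed. So on each closed segment, $S^i=c^i\cdot\tau$ for one fixed pattern $\tau$. Hence $2S^i(\gamma(p,r,s))$ is $K$-Lipschitz in $s$.

Since $M>K$, the cost (5.3) of player 4 increases strictly in each of its controls. Playing zero is therefore optimal for player 4 at every situation. The same then holds for player 3.

It remains to treat player 2. For fixed $(p,s)$, the function $r\mapsto S^2(\gamma(p,r,s))$ is constant unless $s$ lies in a threshold test. In that case it equals $-\theta P_j(p_{1:d-1},r)$ for a constant $\theta\ge0$. This is lower semicontinuous because the section is closed. Together with the uniform Lipschitz bound in $s$, this gives joint lower semicontinuity in $(r,s)$.

Player 2 therefore has a nonempty compact set of minimizers, and we choose the lexicographically least. The resulting profile is an FSE.

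If the solution is semilinear, so are all policies other than this last one. The last one is semialgebraic, because it is first-order definable. By Lemma A.1, it is piecewise affine. ∎

### A.4 Two players

*Proof of Theorem 4.2.* Optimal play at stage 2 means $\sigma(\eta,a)=\operatorname{sign}a$ for $a\ne0$, with $\sigma(\eta,0)$ arbitrary. Stage 1 is then played as in Section 6, and the costs are (6.1). Put $P_j(y)=\sigma((j,y),0)$.

**The follower.** The function $R^2-2Mz$ decreases strictly on $0\le z\le1$, by at most $2M+K<4M$ in total. So every $z$ with $\sigma(\eta,o-z)=1$ is better than every $z$ with $\sigma(\eta,o-z)=-1$. Within each class, larger $z$ is better. There are three cases.

- If $o<0$, the unique minimizer is $z=1$.
- If $o=0$, it is $z=0$ when $\sigma(\eta,0)=1$, and $z=1$ otherwise.
- If $o>0$, then $\eta=0$ and $o\le\frac12$. A minimizer exists exactly when $\sigma(0,0)=1$, and it is then $z=o$.

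Thus the follower has an optimal policy exactly when $\sigma(0,0)=1$, and that policy is unique.

**The leader.** On $I_m$ with $m\ge1$, the follower's response gives $\zeta_m=1$ if literal $m$ is true and $\zeta_m=0$ otherwise. For fixed $(p,\kappa)$, let
$$W_m=I_m\times\{r:\text{literal }m\text{ is true at }(p,r)\}.$$
After the follower's response, $\Psi$ becomes
$$\hat\Psi(q,r)=\begin{cases}r-(1+q)&\text{if }q<0,\\ r-o&\text{if }0\le q\le1,\\ r-b_m&\text{if }(q,r)\in W_m,\\ r&\text{otherwise.}\end{cases}$$
Since $M>2K$, a point at which $\hat\Psi$ is lower by at least $\frac14$ has strictly lower cost $J^1$.

**An FSE gives a solution.** Suppose that clause $l$ fails at $p$, and take $\kappa=l$. The literals of the other rules have $b_m=0$, and those of rule $l$ are false. So $\hat\Psi\ge-\frac12$ for $q\ge0$, whereas $\hat\Psi(-\frac14,0)=-\frac34$. Any minimizer must therefore have $q<0$. There $z=1$, and $J^1$ decreases strictly in $q$. Hence no minimizer exists, a contradiction.

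So all clauses hold. Suppose next that a threshold section is $(\theta,1]$. Take the corresponding $p$, rule $l$ and literal $m$, and let $\kappa=l$. Then $\hat\Psi(3m,1)=-2$, and $\hat\Psi\ge-1$ outside $W_m=I_m\times(\theta,1]$. Any minimizer must lie in $W_m$. There $z=0$, and $J^1$ increases strictly in $r$. Again no minimizer exists.

The $P_j$ thus form a solution, which is Borel if the policies are.

**A solution gives an FSE.** Put $\sigma((j,y),0)=P_j(y)$ for $j\in\{1,\dots,k\}$ and $y\in[0,1]^d$. Put $\sigma(\eta,0)=1$ for all other $\eta$. The sets $W_m$ are disjoint and compact, and $z$ is constant on each. So $J^1$ is continuous on their union $W$.

For every $\kappa$, some rule $l$ has $|\kappa-l|\le\frac12$. One of its literals, say $m$, is true at $r=1$. Then $(3m,1)\in W$ and $\hat\Psi(3m,1)=-2$. Outside $W$ we have $\hat\Psi\ge-1$.

The minimizers of $J^1$ on $W$ are therefore its global minimizers. Choosing the lexicographically least gives an FSE. If the solution is semilinear, this FSE is piecewise affine by Lemma A.1, as in Appendix A.3. Lemma 5.1 completes the proof. ∎

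### A.5 The converse reduction and the corollaries

*Proof of Proposition 4.3.* Feasible states and controls are bounded, so we can rescale them into $[0,1]$. Treat the coordinates of the policies as unknown functions. Definition 3.2, in either form, is then a first-order sentence about these functions and polynomial inequalities. Each polynomial inequality is linear in its monomials, which lie in $[0,1]$.

To express products, add an unknown function $\mu:[0,1]^2\to[0,1]$ with
$$\mu(x,1)=x,\qquad \mu(x,y+y')=\mu(x,y)+\mu(x,y')\quad\text{whenever }y+y'\le1.$$
Additivity gives $\mu(x,y)=xy$ for rational $y$. Nonnegativity makes $\mu$ monotone in $y$, so the identity holds for all $y$. ∎

*Proof of Corollary 4.4.* Let $\phi$ be an ordinary relational first-order sentence. Let $\Theta_\phi$ say that an unknown set $E$ is nonempty and that $\phi$ holds with its quantifiers restricted to $E$. By the Löwenheim–Skolem theorem, $\Theta_\phi$ is satisfiable exactly when $\phi$ is. By Church's theorem and the completeness theorem, the satisfiable first-order sentences are not recursively enumerable.

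Let $\Theta_\phi'$ also require that, for some $\delta>0$, distinct points of $E$ are at least $\delta$ apart. It is satisfiable exactly when $\phi$ has a finite model. In that case it has a semilinear model, supported on finitely many rational points. By Trakhtenbrot's theorem [20], the sentences without a finite model are not recursively enumerable. Theorems 4.1 and 4.2 now give parts 1 and 2.

For part 3, a bound on the number and degrees of the polynomials leaves finitely many forms of description. We could quantify over their real coefficients and use Tarski's algorithm to test whether one of them describes an FSE. This would contradict part 2. ∎

*Proof of Corollary 4.5.* Start from $G_5(\Theta)$ or $G_2(\Theta)$. Add a state coordinate $\delta\in[0,1]$ that the dynamics preserve. Multiply by $\delta$ every constant term in the state constraints, the control constraints, the dynamics and the targets in (3.1).

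For $\delta>0$, the resulting slice is a copy of the original game, with states and controls scaled by $\delta$ and costs by $\delta^2$. For $\delta=0$, boundedness implies that only zero states and controls are feasible.

Now prepend a stage with state $0$, in which player 1 selects any initial state of this enlarged game. Every player pays the squared norm of that selection.

If $\Theta$ is satisfiable, use a scaled FSE on each slice. All costs are nonnegative and vanish on the zero trajectory, so selecting $0$ is optimal. This gives part 1.

Suppose $\Theta$ is unsatisfiable, and let $\epsilon>0$. For small $\delta>0$, every feasible situation of the $\delta$-slice has norm less than $\epsilon$, and all initial states of that slice are reachable. The arguments that extract a solution in Appendices A.3 and A.4 use optimality only at situations reachable from those initial states. A profile as in part 2 would therefore give a model of $\Theta$, which is impossible. ∎
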